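\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\ds}{d_\star}

\title{Pure Differentially Private Regression in Matrix Multiplication Time\\ from Subquadratically Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

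\begin{abstract}
We study least-squares regression under pure differential privacy when the covariance is unknown and may be arbitrarily ill-conditioned. Anderson, Bakshi, Majid and Tiegel gave a polynomial time algorithm for this task. It requires Gaussian data, uses at least $d^2/\alpha^2$ samples to reach prediction error $\alpha$, and solves a sum-of-squares program at each step of a convex-body sampler.

We give a pure $\eps$-private algorithm that costs, up to a constant factor, one multiplication of the data matrix by its transpose. On uncorrupted data it needs $(d^{3/2}+d/\alpha^2)/\eps$ samples, up to logarithmic factors. It applies to all sub-Gaussian and all log-concave covariates, and the linear model may be misspecified. The algorithm draws from a ridge posterior and performs one rejection step. Its privacy rests on a diagonal dominance margin of the hat matrix, which drops by at most one when a record is deleted.

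Our bound depends only on the effective dimension of the covariance. We also show that the effective dimension can replace $d$ in the theorem of Anderson et al., keeping its robustness and its dependence on the privacy parameters. A lower bound for each spectrum shows that this is the right notion of dimension under pure privacy.
\end{abstract}

\section{Introduction}

Least-squares regression is routinely run on medical, financial and social records, and the fitted coefficients can reveal information about the people behind them. Differential privacy limits this leakage. Its pure form is the most demanding, since it allows no exceptional event on which the protection fails.

Without privacy, least squares takes a few matrix operations, and its prediction error does not depend on the conditioning of the covariates. These properties have been hard to retain under pure privacy. Anderson, Bakshi, Majid and Tiegel~\cite{ABMT} obtained the first polynomial time estimator with no dependence on the condition number, by extending the robustness-to-privacy reduction of~\cite{HKMN}. Their estimator also tolerates outliers.

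That reduction has three costs. The running time is a large unspecified polynomial, because every evaluation of the score solves a sum-of-squares program. The sample size is at least $d^2$, because the program certifies fourth moments. Finally, the analysis needs those moments to match a Gaussian's. A user who wants only privacy pays all three, which raises the question:

\begin{quote}
\begin{center}
\emph{Can pure private regression be done with a few matrix operations, from fewer than $d^2$ samples, and without assuming Gaussian data?}
\end{center}
\end{quote}

\subsection{Our Results}

We show that one algorithm achieves all three. We first fix the privacy and data models.

\begin{definition}[Differential Privacy~\cite{DMNS}]
An algorithm $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\eps\Pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all datasets $D,D'$ of equal size that differ in one record. When $\delta=0$ we call it $\eps$-DP, or pure DP.
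\end{definition}

Write $\norm v_\Sigma=\sqrt{v^\top\Sigma v}$. The problem solved in~\cite{ABMT} is the following.

\begin{problem}[Robust Gaussian Regression]\label{prob:gauss}
Draw $n$ independent records with $x\sim\cN(0,\Sigma)$ and $y=\ip{x,\theta}+\zeta$, where $\zeta\sim\cN(0,1)$ is independent of $x$, $\norm\theta\le R$ and $\Sigma\preceq LI$. An adversary inspects them and replaces at most $\eta n$. Output $\hat\theta$ with $\norm{\hat\theta-\theta}_\Sigma=O(\alpha)$.
\end{problem}

Our main theorem concerns uncorrupted data from a much larger class. Throughout, $B\ge1$ is a fixed constant.

\begin{problem}[Sub-Exponential Regression]\label{prob:subexp}
Draw $n$ independent copies of $(x,y)\in\R^d\times\R$. Let $\Sigma=\E xx^\top$. Let $\theta$ be a best linear predictor, so that $\xi=y-\ip{x,\theta}$ satisfies $\E\,\xi x=0$. Assume that $\norm\theta\le R$, and that for all $v\in\R^d$ and $t\ge0$,
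\begin{equation}\label{eq:tails}
\Pr\big[|\ip{x,v}|>t\norm v_\Sigma\big]\le2e^{-t/B},\qquad\Pr[|\xi|>t]\le2e^{-t/B}.
\end{equation}
Output $\hat\theta$ with $\norm{\hat\theta-\theta}_\Sigma=O(\alpha)$.
\end{problem}

In both problems $\norm{\hat\theta-\theta}_\Sigma^2$ is the excess squared loss of $\hat\theta$. Problem~\ref{prob:subexp} contains Problem~\ref{prob:gauss} with $\eta=0$. It allows every log-concave design and every linear image of an isotropic sub-Gaussian vector, and $\xi$ may depend on $x$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$. Our bounds use
\[
\lambda=\frac{\alpha^2}{R^2},\qquad
\ds=\max\Big\{1,\sum_i\frac{\sigma_i}{\sigma_i+\lambda}\Big\},\qquad
\Gamma=\sum_i\log\Big(1+\frac{\sigma_i}\lambda\Big).
\]
The \emph{effective dimension} $\ds$ is at most $d$. Since $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$, the bound $\Sigma\preceq LI$ gives $\Gamma\le\ds\Lambda$, where $\Lambda=1+\log(1+LR^2/\alpha^2)$.

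\paragraph{Private Regression in Matrix Multiplication Time.} Our main result is the following.

\begin{theorem}[Fast Private Regression (informal, see Theorem~\ref{thm:fast})]\label{thm:fast-informal}
There is an $\eps$-DP algorithm that solves Problem~\ref{prob:subexp} with probability $1-\beta$ from
\[
n=\tilde O\left(\Big(\ds^{3/2}\Lambda+\frac{\ds}{\alpha^2}\Big)\frac{\log(1/\beta)}\eps\right)
\]
samples. On every input it uses $O(n^2d)$ arithmetic operations, or $O(n^2d^{0.38})$ with fast matrix multiplication when $n\ge d$. It is given no information about $\Sigma$, not even $L$.
\end{theorem}

Suppose that $\eps$ and $\beta$ are constants and $\Lambda$ is polylogarithmic. The sample size then falls from the $\tilde O(d^2/\alpha^2)$ of~\cite{ABMT} to $\tilde O(d^{3/2}+d/\alpha^2)$. For constant $\alpha$ the whole computation takes $\tilde O(d^{3.38})$ operations. For $\alpha\le d^{-1/4}$ we save a factor $d$ in samples and match the non-private rate up to logarithms. Up to logarithms, our bound is at most theirs for all $\eps\ge d^{-1/2}$.

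\begin{remark}[On Scope]
Theorem~\ref{thm:fast-informal} does not tolerate outliers, and both $1/\eps$ and $\log(1/\beta)$ multiply the whole bound. Some such loss is expected. Statistical query algorithms need about $d^2$ samples to tolerate a constant fraction of outliers~\cite{DKS}. As noted in~\cite{ABMT}, the reduction of~\cite{GH} extends this barrier to private algorithms with $\beta=2^{-\Omega(n)}$. Our theorem shows that the barrier does not extend to ordinary confidence levels. We do not claim that the exponent $3/2$ is optimal.
\end{remark}

\paragraph{Dimension-Free Robust Regression.} Our second result keeps every guarantee of~\cite{ABMT}, for all values of the parameters, and removes the ambient dimension. It calls their algorithm as a subroutine, so it runs in polynomial time but is not fast.

\begin{theorem}[Dimension-Free Robust Regression (informal, see Theorem~\ref{thm:robust})]\label{thm:robust-informal}
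If $\alpha\ge\Omega(\eta\log(1/\eta))$, then a polynomial time $\eps$-DP algorithm solves Problem~\ref{prob:gauss} with probability $0.99$ from
\[
n=\tilde O\Big(\frac{\ds^2}{\alpha^2}+\frac{\ds}{\alpha\eps}+\frac{\ds\log(RL)}\eps\Big)
\]
samples, without knowing $\ds$. Under $(\eps,\delta)$-DP the last term becomes $\log(1/\delta)/\eps$.
\end{theorem}

\begin{remark}[On Optimality]
Fix any spectrum with $d_0\ge1$ eigenvalues of size at least $16\lambda$. Theorem~\ref{thm:lower} shows that pure DP requires $(\Gamma/64-3)/\eps$ samples, and also $(d_0-2)/(6\alpha\eps)$ samples, even if the spectrum is known. Since $\Gamma\ge\ds-1$, a cost of order $\ds/\eps$ is unavoidable once $\ds$ is large. The term $\ds/(\alpha\eps)$ is unavoidable when, in addition, $d_0=\Omega(\ds)$.
\end{remark}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Paper&Sample Complexity&Time&Privacy\\\hline\hline
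\cite{AUZ}&$\frac d{\alpha^2}+\frac{d\log(R+\mathrm{cond}(\Sigma))}{\alpha\eps}$&Inefficient&Pure\\\hline
\cite{BHH}&$\frac d{\alpha^2}+\frac{d\sqrt{\log(1/\delta)}}{\alpha\eps}+\frac{d\log^2(1/\delta)}{\eps^2}$&Polynomial&Approximate\\\hline
\cite{ABMT} (robust)&$\frac{d^2}{\alpha^2}+\frac d{\alpha\eps}+\frac{d\log(RL)}\eps$&Sum-of-squares&Pure\\\hline
Theorem~\ref{thm:fast}&$\frac{\ds^{3/2}\Lambda}\eps+\frac{\ds}{\alpha^2\eps}$&$O(n^2d)$&Pure\\\hline
Theorem~\ref{thm:robust} (robust)&$\frac{\ds^2}{\alpha^2}+\frac{\ds}{\alpha\eps}+\frac{\ds\log(RL)}\eps$&Sum-of-squares&Pure\\\hline
\end{tabular}
\caption{Regression with unknown covariance at constant confidence, up to logarithmic factors.}
\end{table}

\subsection{Application: Covariances with Decaying Spectrum}

Let $\sigma_i=i^{-a}$ for a constant $a>1$, let $R=2$, let $\alpha$ be small, and let $d\ge\alpha^{-2/a}$ be arbitrary. Comparing sums with integrals shows that $d_0$, $\ds$ and $\Gamma$ are all $\Theta(\alpha^{-2/a})$. The bound of~\cite{ABMT} grows like $d^2$. At constant confidence, our fast algorithm needs $\tilde O(\alpha^{-2-2/a}/\eps)$ samples, however large $d$ is. Our robust algorithm needs $\tilde O(\alpha^{-2-4/a}+\alpha^{-1-2/a}/\eps)$, and Theorem~\ref{thm:lower} matches the second term.

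\section{Technical Overview}

\subsection{Pure Privacy from the Hat Matrix}

\paragraph{The posterior is private in one direction.}
Let $\pi$ be a Gaussian prior and $q_D$ the posterior of a Gaussian linear model given the dataset $D$. The noise in a draw from $q_D$ is shaped by the inverse covariance, as prediction error requires, and the covariance itself is never released. Adding a record multiplies the density by a likelihood that is at most one, and then renormalizes. If the record has small leverage and small residual, the normalization changes by at most a factor of two. So the density at most doubles, even far in the tails. It may shrink enormously. However, Ghazi, Kamath, Kumar, Manurangsi and Sealfon~\cite{GKKMS} observed that subsampling turns such a one-sided bound into pure DP.

\paragraph{A margin that survives deletions.}
Privacy must also hold on datasets with influential records. We therefore need a lower bound on the number of deletions required to create one. This bound must be easy to compute, and must itself drop by at most one under a deletion. The difficulty is that each deletion changes the geometry in which influence is measured.

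Let $H$ be the hat matrix. Let $\rho$ be the largest sum of a record's leverage and its scaled residual, and let $\mu$ be the largest off-diagonal entry of $H$ in absolute value. We use the margin $K=(1/2-\rho)/\mu$. Deleting a record performs a step of Gaussian elimination on $I-H$. In the same way that elimination preserves diagonal dominance, it reduces $K$ by at most one. For $N$ random records the leverages are about $d/N$, whereas $\mu$ is only about $\sqrt d/N$. Hence $K\approx N/\sqrt d$.

\paragraph{Capping the density.}
We cap the posterior density at $2^K\pi$ by a rejection step, and output a fresh draw from $\pi$ upon rejection. If $K>0$, adding a record at most doubled both the posterior and the cap. If $K=0$, the capped density is at most $\pi$. We hide this case by always giving $\pi$ a weight of at least $1/4$ in the output.

The cap rarely binds once $K$ exceeds the relative entropy of $q_D$ from $\pi$, which is about $d\Lambda$. Solving $N/\sqrt d\gtrsim d\Lambda$ gives the exponent $3/2$. The argument uses only the inner products of pairs of records, so tail bounds replace Gaussian moments. Directions of very small variance contribute little to $\mu$ or to the relative entropy, so $\ds$ replaces $d$.

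\subsection{Removing the Dimension under Corruptions}

A random subspace of dimension $\tilde O(\ds)$ contains a vector that predicts almost as well as $\theta$. That vector may be far from $\theta$ in Euclidean distance, which prediction error permits. Restricting to the subspace makes the model slightly misspecified. A coupling converts this misspecification into a few additional outliers, which the estimator of~\cite{ABMT} already tolerates.

\section{Related Work}

\paragraph{Private Linear Regression.}
The closest work is~\cite{ABMT}. Earlier pure DP guarantees of this kind were inefficient~\cite{AUZ}. Under approximate DP, gradient methods need nearly linearly many samples but pay for the condition number~\cite{VTJ,LJKOS}. Brown et al.~\cite{BHH} removed that dependence by filtering on leverages and residuals, the two quantities that make up our $\rho$. Chen, Ding, Majid and McKelvie~\cite{CDMM} give a sum-of-squares pure DP estimator with linearly many samples when the covariance is isotropic. Adil, B{\l}asiok, Chen and Sridharan~\cite{ABCS} study subquadratic robust regression, and derive consequences of their lower bounds for privacy.

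\paragraph{Posterior Sampling and One-Sided Privacy.}
Posterior sampling is an established privacy mechanism~\cite{WFS}, and Wang~\cite{Wang} bounds its per-record loss in ridge regression through leverage and residual. Measuring the distance to an unstable dataset is the propose-test-release idea of Dwork and Lei~\cite{DL}. Our subsampling step is Lemma~3.1 of~\cite{GKKMS}. Mixing in a fixed distribution to obtain pure DP is also known. In particular, Chen, Sridharan and Steurer~\cite{CSS} flatten densities, and mix with a dominating reference distribution, for private community detection. Our contribution is the hat matrix margin and its use as a cap on the posterior.

\paragraph{Dimension-Free Privacy.}
Sketches whose size is a statistical dimension are standard in kernel regression~\cite{YPW}. Random projections give dimension-free private rates for generalized linear models and kernel learning~\cite{ABGMU,LPA}, and sketching underlies the pure DP algorithms of~\cite{CSS}. Theorem~\ref{thm:robust} applies this known idea to the robust problem. Our lower bound is a packing argument in the style of~\cite{HT}.

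\section{Preliminaries}

\subsection{Notation}

Logarithms are natural, $\norm\cdot$ is the Euclidean or operator norm, and $\Sigma_\lambda=\Sigma+\lambda I$. The notation $\tilde O$ hides polylogarithmic factors in $\ds$, $\Lambda$ and $1/\alpha$. In Theorems~\ref{thm:abmt} and~\ref{thm:robust} it hides such factors in $1/\alpha$ only. Unnumbered constants $C,c>0$ depend only on $B$ and may change between occurrences. They do not depend on the numbered constants.

We count operations in the real-number model. Arithmetic, comparisons, $\exp$, $\log$, and uniform and Gaussian draws are exact and have unit cost. Let $\omega\in(2,3]$ be such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations; for example, $\omega=3$ or $\omega=2.38$. Inverses and determinants of positive definite matrices then have the same cost. Put
\[
\mathsf T(n,d)=n^2d\,\min\{n,d\}^{\omega-3}.
\]
This is the cost of multiplying an $n\times d$ matrix by a $d\times n$ matrix in square blocks.

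\subsection{Concentration Bounds}

\begin{fact}[Matrix Bernstein, {\cite[Theorem 7.7.1]{Tropp}}]\label{fact:bernstein}
Let $Y_i$ be independent, symmetric, mean-zero random matrices with $\norm{Y_i}\le U$ and $\sum_i\E Y_i^2\preceq V$. For $t\ge\norm V^{1/2}+U/3$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big]\le\frac{4\tr V}{\norm V}\exp\Big(-\frac{t^2/2}{\norm V+Ut/3}\Big).
\]
\end{fact}

\begin{fact}[Gaussian Covariance Concentration~\cite{KL}]\label{fact:cov}
Let $g_1,\dots,g_s\sim\cN(0,P)$ be independent, with $P\preceq I$. If $t\ge1$ and $s\ge C(\tr P+t)$, then $\norm{\frac1s\sum_ig_ig_i^\top-P}\le\frac12$ with probability at least $1-e^{-t}$.
\end{fact}

\begin{fact}[Coupling Labels]\label{fact:couple}
Uncorrupted records from Problem~\ref{prob:gauss} with parameters $(\Sigma,\theta)$ and $(\Sigma,\theta')$ can be coupled so that the covariates agree and the labels differ with probability at most $\frac12\norm{\theta-\theta'}_\Sigma$.
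\end{fact}
\begin{proof}
Given $x$, the two label distributions have total variation distance at most $|\ip{x,\theta-\theta'}|/\sqrt{2\pi}$. Couple them optimally and average over $x$.
\end{proof}

\subsection{Ridge Regression Background}

Fix $\kappa,\tau>0$. For a possibly empty dataset $D$ with covariate matrix $X$ and label vector $y$, let
\[
A=\kappa I+X^\top X,\qquad\theta_D=A^{-1}X^\top y,\qquad H=XA^{-1}X^\top,\qquad r=y-X\theta_D.
\]
Note that $0\le H_{jj}<1$. The prior is $\pi=\cN(0,\tau^2\kappa^{-1}I)$ and the posterior is $q_D=\cN(\theta_D,\tau^2A^{-1})$. We use the same symbols for their densities. Completing the square gives
\begin{equation}\label{eq:ratio}
\frac{q_D(\vartheta)}{\pi(\vartheta)}=\det(A/\kappa)^{1/2}\exp\Big(\frac{y^\top r-\norm{y-X\vartheta}^2}{2\tau^2}\Big).
\end{equation}

\begin{fact}[Deleting a Record]\label{fact:delete}
Let $A_{-j},\theta_{-j},H',r'$ be the quantities above after record $j$ is deleted. For $i,l\ne j$,
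\begin{equation}\label{eq:update}
H'_{il}=H_{il}+\frac{H_{ij}H_{jl}}{1-H_{jj}},\qquad r_i'=r_i+\frac{H_{ij}r_j}{1-H_{jj}}.
\end{equation}
Moreover, for every $i$, including $i=j$,
\begin{equation}\label{eq:loo}
x_i^\top A_{-j}^{-1}x_j=\frac{H_{ij}}{1-H_{jj}},\qquad y_j-\ip{x_j,\theta_{-j}}=\frac{r_j}{1-H_{jj}}.
\end{equation}
\end{fact}
\begin{proof}
By Sherman--Morrison, $A_{-j}^{-1}=A^{-1}+A^{-1}x_jx_j^\top A^{-1}/(1-H_{jj})$. This gives the first identity in each display. The other two follow from $A_{-j}\theta_D=A_{-j}\theta_{-j}+r_jx_j$.
\end{proof}

\subsection{The Robust Private Estimator}

The following result is used only in Section~\ref{sec:robust}.

\begin{theorem}[{\cite[Theorem 5.1 and Appendix E.3]{ABMT}}]\label{thm:abmt}
There is an absolute constant $c_0\in(0,0.1)$ with the following property. Let $R,L\ge2$, $\alpha,\eps\in(0,1)$ and $\beta,\eta<1/2$, with $\eta\log(1/\eta)\le c_0\alpha$. An $\eps$-DP algorithm running in time $\mathrm{poly}(n,\log R,\log L)$ solves Problem~\ref{prob:gauss} with probability $1-\beta$ whenever $n\ge n_0(d)$, where
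\[
n_0(d)=\tilde O\Big(\frac{d^2+\log^2(1/\beta)}{\alpha^2}+\frac{d+\log(1/\beta)}{\alpha\eps}+\frac{d\log(RL)}\eps\Big).
\]
Under $(\eps,\delta)$-DP the same holds with last term $\log(1/\delta)/\eps$, and no bound $L$ is needed.
\end{theorem}

\section{Private Regression in Matrix Multiplication Time}

This section proves our main theorem.

\begin{theorem}[Fast Private Regression, Full Version of Theorem~\ref{thm:fast-informal}]\label{thm:fast}
Let $\alpha,\eps\in(0,1]$, $\beta\in(0,1/2)$ and $R>0$. Algorithm~\ref{alg:main} is $\eps$-DP and uses $O(\mathsf T(n,d))$ operations on every input of $n$ records. On samples from Problem~\ref{prob:subexp}, with probability at least $1-\beta$ it outputs $\hat\theta$ with $\norm{\hat\theta-\theta}_\Sigma\le C_0\alpha$, whenever
\[
n\ge C_0\,\frac{M\log^2(2M)\log(1/\beta)}\eps,\qquad\text{where}\quad M=\sqrt{\ds}\,(\ds+\Gamma)+\frac{\ds}{\alpha^2}.
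\]
The constant $C_0$ depends only on $B$.
\end{theorem}

\paragraph{The margin and the algorithm.}

\begin{definition}[Margin]
For a dataset $D$, let
\[
\rho(D)=\max_i\Big(H_{ii}+\frac{|r_i|}\tau\Big),\qquad\mu(D)=\max_{i\ne j}|H_{ij}|,
\]
where an empty maximum is $0$. The \emph{margin} $K(D)\in[0,\infty]$ is the supremum of all $t\ge0$ with $\rho(D)+t\mu(D)\le\frac12$. It is $0$ if there is no such $t$.
\end{definition}

\begin{mdframed}
\begin{algorithm}[Capped Posterior Sampling]\label{alg:cap}\mbox{}
\begin{description}
\item[Input:] A block of records, and parameters $\eps,\kappa,\tau$.
\item[Output:] A vector in $\R^d$. The step that produced it is not revealed.
\item[Operations:]\mbox{}
\begin{enumerate}
\item Form $D$ by keeping each record independently with probability $p=\eps/8$.
\item Draw $\vartheta\sim q_D$. With probability $\frac34\min\{1,\,2^{K(D)}\pi(\vartheta)/q_D(\vartheta)\}$, output $\vartheta$.
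\item Otherwise, output a fresh draw from $\pi$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

One run succeeds with constant probability. The full algorithm repeats it and selects a candidate. Below, $C_1$ and $C_2$ are sufficiently large constants depending on $B$.

\begin{mdframed}
\begin{algorithm}[Fast Private Regression]\label{alg:main}\mbox{}
\begin{description}
\item[Input:] $n$ records, and parameters $\alpha,\beta,\eps,R$.
\item[Output:] An estimate $\hat\theta$.
\item[Operations:]\mbox{}
\begin{enumerate}
\item Set $J=\lceil50\log(2/\beta)\rceil$, $b=\lfloor n/(2J)\rfloor$ and $N=\eps b/8$. If $N<3$, output $0$. Otherwise set
\[
\bar N=\frac N{C_1\log^2N},\qquad m=\min\{\alpha^2\bar N,\bar N^{2/3}\},\qquad\kappa=N\lambda,\qquad\tau^2=\frac{N\alpha^2}m.
\]
\item Run Algorithm~\ref{alg:cap} on $J$ disjoint blocks of $b$ records, obtaining $\vartheta_1,\dots,\vartheta_J$.
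\item Let $\med(x)$ be the lower median of $\ip{x,\vartheta_1},\dots,\ip{x,\vartheta_J}$. Let $S_j$ count the records outside the blocks with $|\ip{x,\vartheta_j}-\med(x)|>C_2\alpha$. Output $\vartheta_j$ with probability proportional to $e^{-\eps S_j/2}$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

The analysis consists of four lemmas.

\begin{lemma}[Privacy]\label{lem:privacy}
For all $\kappa,\tau>0$ and $\eps\in(0,1]$, Algorithm~\ref{alg:cap} is $\eps$-DP.
\end{lemma}

\begin{lemma}[Accuracy of One Candidate]\label{lem:utility}
In Problem~\ref{prob:subexp}, if $N\ge3$ and $\bar N\ge M$, then each candidate satisfies $\norm{\vartheta_j-\theta}_\Sigma\le44\alpha$ with probability at least $0.7$.
\end{lemma}

\begin{lemma}[Selection]\label{lem:select}
Fix candidates of which at least $0.6J$ satisfy $\norm{\vartheta_j-\theta}_\Sigma\le44\alpha$. Given $n'\ge C\log(J/\beta)/\eps$ fresh records from Problem~\ref{prob:subexp}, Step~3 of Algorithm~\ref{alg:main} returns a candidate of error at most $3C_2\alpha$ with probability at least $1-\beta/2$.
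\end{lemma}

\begin{lemma}[Efficient Computability]\label{lem:time}
Algorithm~\ref{alg:main} uses $O(\mathsf T(n,d))$ operations.
\end{lemma}

We deduce the theorem first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
The parameters in Step~1 do not depend on the records. Suppose that the changed record lies in a block. Then one candidate changes in an $\eps$-DP way by Lemma~\ref{lem:privacy}, and everything else is post-processing. Otherwise the candidates are unaffected and each $S_j$ changes by at most one, so Step~3 is an $\eps$-DP exponential mechanism~\cite{MT}. The running time is Lemma~\ref{lem:time}.

For large $C_0$, the bound on $n$ makes $N$ a large multiple of $M\log^2(2M)$. Hence $N\ge3$ and $\bar N\ge M$. The candidates are independent. By Lemma~\ref{lem:utility} and Hoeffding's inequality, at least $0.6J$ of them have error at most $44\alpha$, except with probability $e^{-J/50}\le\beta/2$. At least $n/2$ records remain and $\log(J/\beta)=O(\log(1/\beta))$, so Lemma~\ref{lem:select} applies.
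\end{proof}

\subsection{Properties of the Margin}

In the next two lemmas $D$ is an arbitrary dataset, and $D'$ is $D$ with record $j$ deleted.

\begin{lemma}[Stability under Deletion]\label{lem:margin}
$K(D')\ge K(D)-1$.
\end{lemma}
\begin{proof}
Write $\rho,\mu$ for the values on $D$ and $\rho',\mu'$ for those on $D'$. The claim is trivial if $K(D)\le1$. Otherwise take any $t\ge1$ with $\rho+t\mu\le\frac12$. Then $1/(1-H_{jj})\le2$ and $|r_j|/\tau\le\rho$, so \eqref{eq:update} gives
\[
\mu'\le\mu+2\mu^2,\qquad\rho'\le\rho+2\mu^2+2\mu\rho.
\]
Therefore
\[
\rho'+(t-1)\mu'\le\rho+(t-1)\mu+2\mu(\rho+t\mu)\le\rho+t\mu\le\tfrac12.
\]
Thus $K(D')\ge t-1$. Take the supremum over $t$.
\end{proof}

\begin{lemma}[One-Sided Bound for the Posterior]\label{lem:onesided}
If $K(D)>0$, then $q_D\le2q_{D'}$ everywhere.
\end{lemma}
\begin{proof}
Let $Z(\vartheta)=(y_j-\ip{x_j,\vartheta})/\tau$ and $h=H_{jj}$. By \eqref{eq:ratio}, $q_D$ is proportional to $q_{D'}e^{-Z^2/2}$. Hence $q_D/q_{D'}\le1/\E_{q_{D'}}e^{-Z^2/2}$. By \eqref{eq:loo}, under $q_{D'}$ the variable $Z$ is Gaussian with mean $a=r_j/(\tau(1-h))$ and variance $v=h/(1-h)$. So
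\[
\E_{q_{D'}}e^{-Z^2/2}=\frac1{\sqrt{1+v}}\exp\Big(-\frac{a^2}{2(1+v)}\Big)=\sqrt{1-h}\,\exp\Big(-\frac{r_j^2}{2\tau^2(1-h)}\Big).
\]
Since $K(D)>0$, both $h$ and $|r_j|/\tau$ are at most $\frac12$. The right side is then at least $e^{-1/4}/\sqrt2>\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Given the subsample $D$, the output has density $g_D$ with respect to $\pi$, where
\[
g_D=\tfrac34f_D+c_D,\qquad f_D=\min\{q_D/\pi,\,2^{K(D)}\},\qquad c_D=1-\tfrac34\int f_D\,d\pi\in[\tfrac14,1].
\]
We claim that $g_D\le7g_{D'}$ whenever $D'$ is $D$ with one record deleted. If $K(D)=0$, then $f_D\le1$, and so $g_D\le\frac74\le7g_{D'}$. If $K(D)>0$, Lemmas~\ref{lem:margin} and~\ref{lem:onesided} give $f_D\le2f_{D'}$. As $c_D\le4c_{D'}$, we get $g_D\le4g_{D'}$. This proves the claim.

We finish by the subsampling argument of~\cite{GKKMS}. Fix all records but one, and call the remaining record $z$. Let $S$ be the random subsample of the fixed records, and put $\bar g=\E_S\,g_S$. The output density is
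\[
\E_S\big[(1-p)g_S+p\,g_{S\cup\{z\}}\big].
\]
By the claim it lies between $(1-p)\bar g$ and $(1+6p)\bar g$, whatever $z$ is. Replacing $z$ therefore changes it by a factor of at most
\[
\frac{1+6p}{1-p}=1+\frac{7\eps}{8-\eps}\le1+\eps\le e^\eps.\qedhere
\]
\end{proof}

\subsection{Accuracy}

Random data has a large margin. We prove the following lemma in Appendix~\ref{app:conc}.

\begin{lemma}[Typical Subsamples]\label{lem:typical}
Suppose that $N\ge3$ and $\bar N\ge M$. Then $m\ge\ds$. If $D$ consists of $k\in[N/2,2N]$ independent records from Problem~\ref{prob:subexp}, then with probability at least $0.98$,
\[
A\succeq\tfrac N4\Sigma_\lambda,\qquad\norm{\theta_D-\theta}_{\Sigma_\lambda}\le24\alpha,\qquad\log\det(A/\kappa)\le200\Gamma,\qquad K(D)\ge cC_1(m+\Gamma).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:utility}]
The size of $D$ is binomial with mean $N\ge C_1$, so it lies in $[N/2,2N]$ with probability at least $0.99$. Given its size, $D$ is an independent sample. Hence the conclusions of Lemma~\ref{lem:typical} hold with probability at least $0.97$. Fix such a $D$ and draw $\vartheta\sim q_D$.

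First we show that the cap rarely binds. We have $\norm{\theta_D}\le R+24\alpha/\sqrt\lambda=25R$ and $\kappa/\tau^2=m/R^2$. Since $\kappa A^{-1}\preceq I$,
\[
\E\log\frac{q_D(\vartheta)}{\pi(\vartheta)}
=\frac12\Big(\log\det(A/\kappa)+\tr(\kappa A^{-1})-d+\frac{\kappa\norm{\theta_D}^2}{\tau^2}\Big)\le100\Gamma+313m.
\]
The negative part of $\log(q_D/\pi)$ has expectation at most $1/e$, because $u\log(1/u)\le1/e$. Markov's inequality for the positive part gives
\[
\Pr\big[q_D(\vartheta)/\pi(\vartheta)>2^{K(D)}\big]\le\frac{100\Gamma+314m}{cC_1(m+\Gamma)\log2}\le0.01.
\]

Next we bound the noise:
\[
\E\norm{\vartheta-\theta_D}_\Sigma^2=\tau^2\tr(\Sigma A^{-1})\le\frac{4\tau^2\ds}N=\frac{4\alpha^2\ds}m\le4\alpha^2.
\]
So with probability at least $0.99$ we have $\norm{\vartheta-\theta_D}_\Sigma\le20\alpha$, and hence $\norm{\vartheta-\theta}_\Sigma\le44\alpha$. When the cap does not bind, $\vartheta$ is output with probability $\frac34$. The overall success probability is at least $0.97\cdot0.98\cdot\frac34>0.7$.
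\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Put $t=C_2\alpha$. Call a candidate \emph{good} if its error is at most $44\alpha$, and \emph{bad} if its error exceeds $3t$. By \eqref{eq:tails}, $\E\ip{x,v}^4\le C\norm v_\Sigma^4$. The Paley--Zygmund inequality then gives a constant $p_0>0$, depending only on $B$, such that
\[
\Pr\big[|\ip{x,v}|>\tfrac12\norm v_\Sigma\big]\ge p_0\qquad\text{whenever }\norm v_\Sigma>0.
\]
Let $\gamma=(88/C_2)^2$, and take $C_2$ so large that $\gamma\le p_0/44$.

By Chebyshev's inequality, a good candidate has $|\ip{x,\vartheta_j-\theta}|>t/2$ with probability at most $\gamma$. If $|\med(x)-\ip{x,\theta}|>t/2$, then at least $J/2$ candidates deviate in this way, and at least $0.1J$ of them are good. By Markov's inequality, this has probability at most $10\gamma$.

A fresh record therefore contributes to $S_j$ with probability at most $11\gamma\le p_0/4$ if $\vartheta_j$ is good. It contributes with probability at least $p_0-10\gamma\ge3p_0/4$ if $\vartheta_j$ is bad. By Hoeffding's inequality, every $S_j/n'$ is within $p_0/8$ of its mean, except with probability $2Je^{-n'p_0^2/32}$. In that case each bad count exceeds each good count by at least $n'p_0/4$, so a bad candidate is chosen with probability at most $Je^{-\eps n'p_0/8}$. Both failure probabilities are at most $\beta/4$.
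\end{proof}

\subsection{Efficient Computability}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Consider a subsample of size $k\le b$. If $k\ge d$, compute $A$, $A^{-1}$, $\det A$ and $H$ directly. If $k<d$, compute $W=(\kappa I+XX^\top)^{-1}$ and use
\[
H=I-\kappa W,\qquad\det(A/\kappa)=\det(\kappa W)^{-1},\qquad A^{-1}v=\kappa^{-1}(v-X^\top WXv).
\]
Either way the cost is $O(\mathsf T(b,d))$, and the margin is read off from $H$ and $r=y-Hy$. For independent $u\sim\pi$ and $g\sim\cN(0,I_k)$, the vector $A^{-1}(\kappa u+X^\top(y+\tau g))$ has law $q_D$. The acceptance probability is given by \eqref{eq:ratio}.

Since $\mathsf T(k,d)/k$ is nondecreasing in $k$, the $J$ runs together cost $O(\mathsf T(n,d))$. Step~3 multiplies a matrix with at most $n$ rows and $d$ columns by a $d\times J$ matrix, where $J\le n$. It then computes at most $n$ medians of $J$ numbers. This also costs $O(\mathsf T(n,d))$.
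\end{proof}

\section{Dimension-Free Private and Robust Regression}\label{sec:robust}

We now return to corrupted Gaussian data.

\begin{theorem}[Dimension-Free Robust Regression, Full Version of Theorem~\ref{thm:robust-informal}]\label{thm:robust}
Let $R,L\ge2$, $\alpha,\eps\in(0,1)$ and $\beta,\eta<1/2$, with $\eta\log(1/\eta)\le c_0\alpha/2$. An $\eps$-DP algorithm running in time $\mathrm{poly}(n,d,\log R,\log L)$ solves Problem~\ref{prob:gauss} with probability $1-\beta$ whenever $n\ge n_1$, where
\[
n_1=\tilde O\Big(\frac{\ds^2+\log^2(1/\beta)}{\alpha^2}+\frac{\ds+\log(1/\beta)}{\alpha\eps}+\frac{\min\{d,\ds+\log(1/\beta)\}\log(RL)}\eps\Big).
\]
Under $(\eps,\delta)$-DP the same holds with last term $\log(1/\delta)/\eps$, and no bound $L$ is needed. Neither algorithm is given $\ds$.
\end{theorem}

Put $\eta_1=c\alpha/\log(e/\alpha)$, with $c$ so small that $\eta_1\le0.1$ and $2\eta_1\log(1/(2\eta_1))\le c_0\alpha/2$. The function $u\log(1/u)$ is subadditive, so $\eta+2\eta_1$ is an admissible corruption rate in Theorem~\ref{thm:abmt}. Let $n_0(s)$ be the bound of that theorem in dimension $s$ with parameters $2R$, $2L$ and $\beta/3$. Without changing its order, we may assume that $n_0(s)\ge3\log(3/\beta)/\eta_1$.

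\begin{mdframed}
\begin{algorithm}[Sketched Robust Regression]\mbox{}
\begin{description}
\item[Input:] $n$ records, and the parameters of Theorem~\ref{thm:robust}.
\item[Output:] An estimate $\hat\theta$.
\item[Operations:]\mbox{}
\begin{enumerate}
\item Let $s\in\{1,\dots,d\}$ be largest with $n_0(s)\le n$. If there is none, output $0$.
\item If $s=d$, let $G=I$. Otherwise let $G\in\R^{d\times s}$ have independent $\cN(0,1/s)$ entries.
\item Run the algorithm of Theorem~\ref{thm:abmt} on the records $(G^\top x_i,y_i)$, with parameters $2R$, $2L$, $\beta/3$ and $\eta+2\eta_1$. If it returns $\hat\phi$, output $G\hat\phi$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\begin{lemma}[The Sketch Contains a Good Predictor]\label{lem:sketch}
Let $G$ be Gaussian as above, with $s\ge s_\star:=\lceil C(\ds\alpha^2/\eta_1^2+\log(3/\beta))\rceil$. With probability at least $1-\beta/3$, we have $G^\top\Sigma G\preceq2LI$, and some $\phi\in\R^s$ satisfies $\norm\phi\le2R$ and $\norm{G\phi-\theta}_\Sigma\le2\eta_1$.
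\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
The matrix $G$ is independent of the data and acts on each record separately. So privacy and running time follow from Theorem~\ref{thm:abmt}.

Take $n_1=n_0(\min\{d,s_\star\})$, which has the stated order. If $s=d$, accuracy is immediate. Otherwise $s\ge s_\star$, and we fix $G$ and $\phi$ as in Lemma~\ref{lem:sketch}. Use Fact~\ref{fact:couple} to couple the clean records, independently, with records whose parameter is $G\phi$. Each pair differs with probability at most $\eta_1$. By a Chernoff bound, at most $2\eta_1n$ pairs differ, except with probability $e^{-\eta_1n/3}\le\beta/3$.

After sketching, the coupled records are an exact sample from the $s$-dimensional Gaussian model with covariance $G^\top\Sigma G$ and parameter $\phi$. The input to Step~3 differs from them in at most $(\eta+2\eta_1)n$ places. So, except with a further probability $\beta/3$,
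\[
\norm{G\hat\phi-\theta}_\Sigma\le\norm{\hat\phi-\phi}_{G^\top\Sigma G}+2\eta_1=O(\alpha).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Put $\nu=\eta_1^2/R^2\le\lambda$, $P=\Sigma(\Sigma+\nu I)^{-1}$ and $S=\Sigma^{1/2}GG^\top\Sigma^{1/2}$. Then $\tr P\le(\lambda/\nu)\ds=\ds\alpha^2/\eta_1^2$. By Fact~\ref{fact:cov}, with probability at least $1-\beta/3$ we have $\norm{P^{1/2}(GG^\top-I)P^{1/2}}\le\frac12$. Equivalently,
\[
\tfrac12(\Sigma+\nu I)\preceq S+\nu I\preceq\tfrac32(\Sigma+\nu I).
\]
The upper bound gives $\norm{G^\top\Sigma G}=\norm S\le2L$. The lower bound gives
\[
\min_\phi\big\{\norm{G\phi-\theta}_\Sigma^2+\nu\norm\phi^2\big\}=\nu\,\theta^\top\Sigma^{1/2}(S+\nu I)^{-1}\Sigma^{1/2}\theta\le2\nu R^2=2\eta_1^2.
\]
The minimizer has both required properties.
\end{proof}

\appendix

\section{Concentration Bounds for the Margin}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
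Put $\ell=\log N>1$, so that $N=C_1\ell^2\bar N\ge C_1$. The hypothesis $\bar N\ge M$ gives $\ds\le\alpha^2\bar N$, $\ds\le\bar N^{2/3}$ and $\sqrt{\ds}\,\Gamma\le\bar N$. With the definitions of $m$ and $\tau$, this yields
\begin{equation}\label{eq:params}
m\ge\ds,\qquad\sqrt{\ds}\,(m+\Gamma)\le2\bar N,\qquad\tau^2\ge C_1\ell^2.
\end{equation}
Let $z_i=\Sigma_\lambda^{-1/2}x_i$ and $P=\E zz^\top=\Sigma\Sigma_\lambda^{-1}$. Then $P\preceq I$ and $\tr P\le\ds$. Define
\[
\bar A=\Sigma_\lambda^{-1/2}A\Sigma_\lambda^{-1/2}=N(I-P)+\sum_iz_iz_i^\top,\qquad\bar A_{-j}=\bar A-z_jz_j^\top.
\]

\paragraph{Tail bounds.}
For $q\ge2$, \eqref{eq:tails} bounds the $L_q$ norm of the $a$-th coordinate of $z$ by $Cq\sqrt{P_{aa}}$. The triangle inequality in $L_{q/2}$ gives
\begin{equation}\label{eq:moment}
(\E\norm z^q)^{2/q}\le Cq^2\ds.
\end{equation}
Markov's inequality with $q=4\ell$ shows that $\Pr[\norm z^2>U]\le N^{-4}$ for some $U=C\ell^2\ds\ge1$. Since $N\ge C_1\ell^2\ds^{3/2}$,
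\begin{equation}\label{eq:U}
U/N\le C/(C_1\sqrt{\ds}).
\end{equation}
For each $j$, let $\mathcal V_j$ consist of the vectors $\bar A_{-j}^{-1}z_i$ for $i\ne j$, together with $\Sigma_\lambda^{1/2}(\theta_{-j}-\theta)$. These vectors are independent of record $j$. By \eqref{eq:tails}, the bound $P\preceq I$ and a union bound, with probability $1-O(N^{-2})$ we have, for every $j$,
\begin{equation}\label{eq:good}
\norm{z_j}^2\le U,\qquad|\xi_j|\le4B\ell,\qquad|\ip{z_j,v}|\le4B\ell\norm v\quad\text{for all }v\in\mathcal V_j.
\end{equation}

\paragraph{The Gram matrix.}
Let $\tilde z=z\mathbf 1[\norm z^2\le U]$. For a unit vector $v$, Cauchy--Schwarz gives $\E\ip{z,v}^2\mathbf 1[\norm z^2>U]\le CN^{-2}$. Hence $\E\tilde z\tilde z^\top\succeq P-CN^{-2}I$. The matrices $Y_i=\E\tilde z\tilde z^\top-\tilde z_i\tilde z_i^\top$ satisfy $\norm{Y_i}\le U$ and
\[
\sum_i\E Y_i^2\preceq2NUP\preceq V:=2NU(P+e_1e_1^\top).
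\]
Here $\norm V\le4NU$ and $\tr V/\norm V\le\ds+1$. By Fact~\ref{fact:bernstein} and \eqref{eq:U}, $\sum_iY_i\preceq\frac N8I$ except with probability $4(\ds+1)e^{-cC_1\sqrt{\ds}}\le0.001$. When this and \eqref{eq:good} both hold,
\begin{equation}\label{eq:gram}
\bar A\succeq N(I-P)+kP-\big(\tfrac N8+CkN^{-2}\big)I\succeq\tfrac N4I,\qquad\bar A_{-j}\succeq\big(\tfrac N4-U\big)I\succeq\tfrac N8I.
\end{equation}
This proves the first claim.

\paragraph{The ridge solution.}
We have
\[
\Sigma_\lambda^{1/2}(\theta_D-\theta)=\bar A^{-1}\Big(\sum_i\xi_iz_i-\kappa\Sigma_\lambda^{-1/2}\theta\Big),
\]
and the same identity holds with record $j$ deleted. The last vector satisfies $\norm{\kappa\Sigma_\lambda^{-1/2}\theta}\le N\sqrt\lambda R=N\alpha$. Since $\E\,\xi z=0$, Cauchy--Schwarz and \eqref{eq:moment} give
\[
\E\Big\lVert\sum_i\xi_iz_i\Big\rVert^2=k\,\E\,\xi^2\norm z^2\le CN\ds\le CN^2\alpha^2/C_1.
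\]
So this sum has norm at most $N\alpha$, except with probability $0.001$. By \eqref{eq:good}, each of its terms has norm at most $C\ell^2\sqrt{\ds}\le N\alpha$. Together with \eqref{eq:gram}, these bounds show that $\norm{\theta_D-\theta}_{\Sigma_\lambda}$ and every $\norm{\theta_{-j}-\theta}_{\Sigma_\lambda}$ are at most $24\alpha$. This proves the second claim.

\paragraph{The determinant.}
The variable $\log\det(A/\kappa)$ is nonnegative. By concavity its mean is at most $\log\det(I+2\Sigma/\lambda)\le2\Gamma$. The third claim therefore holds with probability at least $0.99$.

\paragraph{The margin.}
Combining \eqref{eq:loo}, \eqref{eq:good} and \eqref{eq:gram}, for all $i\ne j$ we get
\begin{align*}
H_{jj}&=z_j^\top\bar A^{-1}z_j\le4U/N,\\
|H_{ij}|&\le|\ip{z_j,\bar A_{-j}^{-1}z_i}|\le32B\ell\sqrt U/N,\\
|r_j|&\le|\xi_j|+|\ip{x_j,\theta_{-j}-\theta}|\le100B\ell.
\end{align*}
By \eqref{eq:params} and \eqref{eq:U}, $\rho(D)\le\frac14$ for large $C_1$. Also $\mu(D)\le C\ell^2\sqrt{\ds}/N=C\sqrt{\ds}/(C_1\bar N)$. Hence $K(D)\ge cC_1\bar N/\sqrt{\ds}$, and \eqref{eq:params} gives the last claim. The failure probabilities sum to at most $0.012+O(N^{-2})\le0.02$.
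\end{proof}

\section{Lower Bounds}

\begin{theorem}[Pure DP Lower Bound for Each Spectrum]\label{thm:lower}
Fix $\sigma_1\ge\dots\ge\sigma_d\ge0$ with $d_0:=|\{i:\sigma_i\ge16\lambda\}|\ge1$. Suppose that an $\eps$-DP algorithm using $n$ records achieves $\norm{\hat\theta-\theta}_\Sigma\le\alpha$ with probability at least $\frac12$ on every uncorrupted instance of Problem~\ref{prob:gauss} whose covariance has these eigenvalues. Then
\[
n\ge\max\Big\{\frac{\Gamma/64-3}\eps,\ \frac{d_0-2}{6\alpha\eps}\Big\}.
\]
\end{theorem}

\begin{proof}
Call $v$ \emph{accurate} for $(\Sigma,\theta)$ if $\norm{v-\theta}_\Sigma\le\alpha$.

For the first bound, draw a Haar orthogonal matrix $Q$ and an independent uniform $t\in[\frac12,1]$. Set $\Sigma=Q\operatorname{diag}(\sigma)Q^\top$ and $\theta=tRQe_1$. Fix $v$ and put $w=Q^\top v$. If $v$ is accurate, then $|w_1-tR|\le R\sqrt{\lambda/\sigma_1}\le R/4$. Hence $w_1\ge R/4$, so $v\ne0$ and
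\[
\sum_{i\ge2}\sigma_iw_i^2\le\lambda R^2\le16\lambda w_1^2.
\]
The inequality between the outer terms depends only on the direction of $w$, which is uniform. With $g\sim\cN(0,I)$, its probability is at most
\[
\E\exp\Big(\frac{g_1^2}4-\sum_{i\ge2}\frac{\sigma_ig_i^2}{64\lambda}\Big)=\sqrt2\prod_{i\ge2}\Big(1+\frac{\sigma_i}{32\lambda}\Big)^{-1/2}\le\sqrt2\prod_{i\ge2}\Big(1+\frac{\sigma_i}\lambda\Big)^{-1/64}.
\]
Given $Q$, the condition on $t$ has probability at most $4\sqrt{\lambda/\sigma_1}\le4(1+\sigma_1/\lambda)^{-1/64}$. So each fixed $v$ is accurate with probability at most $4\sqrt2\,e^{-\Gamma/64}$.

Now run the algorithm on any fixed dataset. By group privacy, for each instance its output is accurate with probability at least $\frac12e^{-\eps n}$. Averaging over instances gives $\frac12e^{-\eps n}\le4\sqrt2\,e^{-\Gamma/64}$, which implies the first bound.

For the second bound, let $\Sigma=\operatorname{diag}(\sigma)$. Draw $\theta$ uniformly from the vectors supported on the first $d_0$ coordinates with $\norm\theta_\Sigma\le2\alpha$. All of them have norm at most $R$. Comparing volumes, each fixed $v$ is accurate with probability at most $2^{-d_0}$. By Fact~\ref{fact:couple} and Markov's inequality, samples with parameters $\theta$ and $0$ can be coupled to differ in at most $4\alpha n$ records with probability at least $\frac34$. By group privacy, the output on a sample with parameter $0$ is accurate for $\theta$ with probability at least $\frac14e^{-4\alpha\eps n}$. Averaging gives $\frac14e^{-4\alpha\eps n}\le2^{-d_0}$, which implies the second bound.
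\end{proof}

\end{document}
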